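# Class 1 Prioritization Is Strongly NP-Hard for Two Hypotheses and Has an Approximation Scheme for Every Fixed Rank

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A monitoring system receives far more records, called *transactions*, than can be examined. Most come from a normal process $N$ and a few from a phenomena process $M$. The system must rank them so that the products of $M$ are examined first. Helman and Gore [7] formulate this task with a prior over *hypotheses*, each of which specifies both processes. A *Class 1 detector* commits, after training, to one ordering of the transaction space $S$. The main theorem of [7], Theorem 4.4, states that finding an ordering of minimum risk is NP-hard when the prior has $|S|^2-|S|$ hypotheses.

That reduction spends one hypothesis on each ordered pair of transactions. It therefore does not cover settings such as the following.

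1. *Competing models*: The analyst has two or three candidate descriptions of the processes and does not know which is correct.

2. *Mixtures*: The phenomena process is an unknown mixture of a few known processes. The prior may be continuous, but the matrix of pairwise risks has small rank.

3. *Scheduling under uncertainty*: Jobs must be sequenced before it is known which of a few scenarios determines their weights and processing times. This has the same mathematical form as the first setting.

Work since [7] has not, to our knowledge, settled these cases. For unrestricted priors the problem is weighted feedback arc set, which has no approximation scheme unless P=NP [4,10]. A recent preprint on the equivalent vertex version announces hardness for every constant factor [15]. The schemes of [3,11] either have additive error or require all pairs to carry comparable total weight. Rank aggregation is now known to be NP-hard for three voters [13,16], but a single voter already contributes a matrix of rank $|S|-1$, whereas a hypothesis contributes rank one.

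The closest results concern total weighted completion time under interval order precedence constraints. That problem is NP-hard [2] and has an approximation scheme, due to Sitters [17]. As Section 3 explains, it can be encoded with two hypotheses and exponentially large numbers. Ordinary NP-hardness for two hypotheses can thus be extracted from [2], though the encoding gives no strong NP-hardness. For worst-case scheduling over scenarios, [14] gives a factor 2 approximation in the unweighted case, and an exact algorithm when the number of scenarios and all numerical values are bounded. A scheme for two weight vectors with common processing times appears in [12].

We prove the following. (A) Optimal Class 1 detection is *strongly* NP-hard with *two* equally likely hypotheses, even within anomaly detection. Two is the least possible number, and there is no fully polynomial approximation scheme unless P=NP. (B) Under the Exponential Time Hypothesis, the two-hypothesis problem cannot be solved in time subexponential in $|S|$. (C) For every fixed number of hypotheses, and more generally for every fixed rank of the risk matrix, a detector within a factor $1+\varepsilon$ of minimum risk can be constructed in deterministic polynomial time. Result (C) applies to weighted feedback arc set on any nonnegative matrix of fixed rank. Section 3 presents (A) and (B), and Section 4 presents (C).

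## 2. Mathematical Formulation

### 2.1 Basic Assumptions and Notation

The model is that of [7]. The transaction space $S$ is finite, and $s=|S|$. A **hypothesis** $\theta=\langle\theta_N,\theta_M\rangle$ is a pair of probability distributions on $S$, and $g$ is a prior on hypotheses. The training sample $DB$ is a sequence of independent draws from $\theta_N$. It is written out in full in the input. Each transaction to be ranked is normal with probability $\lambda$, where $0<\lambda<1$.

A hypothesis with positive probabilities is **$N$-ordered** if $\theta_M(x)/\theta_N(x)<\theta_M(y)/\theta_N(y)$ implies $\theta_N(x)\ge\theta_N(y)$. Priors concentrated on such hypotheses model **anomaly detection**.

Orderings list transactions from lowest to highest priority, and $x<_\Pi y$ means that $x$ precedes $y$ in $\Pi$. The length of the input is $L$. A problem is **strongly** NP-complete if it remains NP-complete when all numerators and denominators are written in unary.

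### 2.2 The Risk Matrix

**Definition 2.1:** The **risk matrix** of $g$ and $DB$ is

$$W(x,y)=\int\theta_M(x)\,\theta_N(y)\,Pr\{DB|\theta\}\,dg(\theta).$$

For any matrix $W$ and ordering $\Pi$, let $rsk(\Pi;W)=\sum_{x<_\Pi y}W(x,y)$.

By equation (3.1.1) of [7] and Bayes' rule, a detector that answers $DB$ with $\Pi$ receives a contribution of exactly $\lambda(1-\lambda)\,rsk(\Pi;W)$ to its Bayes risk. An approximation factor for $rsk$, achieved on every sample, is therefore the same factor for Bayes risk. Ties never help, since they cost the average of two opposite ways of breaking them.

The problem **Optimal Risk 1 Ordering** (**OR1O**) of [7] is:

> **INSTANCE**: A set $S$, rational hypotheses $\theta_1,\ldots,\theta_z$, a rational prior on them, a sample $DB$, and a rational bound $K$.
>
> **QUESTION**: Does some ordering $\Pi$ satisfy $rsk(\Pi;W)\le K$?

**Observation 2.1:** With $z$ hypotheses, $W$ is a sum of $z$ nonnegative matrices of rank at most one. For an arbitrary prior, $W$ has rank at most $r$ whenever the possible $\theta_M$, or the possible $\theta_N$, lie in a linear space of dimension $r$.

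**Observation 2.2:** If $W(x,y)=a(x)b(y)$ with $a,b\ge0$, sorting by increasing $a(x)/b(x)$ orders every pair in its cheaper direction. Transactions with $a(x)=b(x)=0$ may go anywhere. This is Smith's rule [18]. Hence rank one, and in particular $z=1$, is solvable in polynomial time.

## 3. The Complexity of Optimal Detection Under Two Hypotheses

### 3.1 An Abstract Sorting Problem

Two hypotheses provide only four numbers per transaction, so pairwise costs cannot be assigned independently. We isolate this restriction in a problem called **skew form sorting** (**SFS**).

> **INSTANCE**: A set of items, each item $i$ having a positive integer weight $p_i$ and an integer triple $(\alpha_i,\beta_i,\tau_i)$, and an integer bound $K$.
>
> **QUESTION**: With $D(i,j)=\tau_i-\tau_j+\alpha_i\beta_j-\alpha_j\beta_i$, does some ordering $\Pi$ satisfy $\Phi(\Pi)=\sum_{i<_\Pi j}p_ip_jD(i,j)\le K$?

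**Theorem 3.1:** SFS is strongly NP-complete. Vertex Cover on a graph with $n$ vertices and edge set $E$ reduces to it with $2n+|E|$ items and numbers polynomially bounded in $n$.

**Proof:** See Appendix.

Each vertex is represented by a pair of heavy items, whose internal order records whether the vertex is chosen. Each edge is represented by a light item, whose cost is a partial sum of a cubic polynomial over the heavy items. This sum has two prescribed global minima. The device is modeled on the neighborliness of the moment curve [5].

**Example 3.1:** Vertices 1 and 2 are represented by the pairs $5,7$ and $11,13$. The edge joining them uses $q(k)=(k-6)(k-9)(k-12)$, whose values at these items are $-28,10,-10,28$.

| Order of the heavy items | Partial sums of $q$ |
|---|---|
| $5,7,11,13$ | $0,-28,-18,-28,0$ |
| $7,5,11,13$ | $0,10,-18,-28,0$ |
| $5,7,13,11$ | $0,-28,-18,10,0$ |
| $7,5,13,11$ | $0,10,-18,10,0$ |

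The edge item can obtain $-28$ exactly when at least one of the two pairs is increasing. □

**Corollary 3.1:** SFS is strongly NP-complete when all weights are 1.

**Proof:** Replace item $i$ by $p_i$ copies of weight 1. Keeping copies consecutive reproduces every original cost, because $D(i,i)=0$. Conversely, given an ordering of the copies, select one copy of each item uniformly and independently, and order the original items as the selected copies are ordered. The expected weighted cost equals the cost of the given ordering. The two minima are therefore equal. □

### 3.2 From Skew Forms to Hypotheses

**Theorem 3.2:** From an instance of SFS one can compute in polynomial time two hypotheses on its items, and rationals $R_0$ and $R_1>0$, such that under equal priors and the empty sample

$$rsk(\Pi;W)=R_0+R_1\Phi(\Pi)\quad\text{for every }\Pi.$$

All probabilities are positive, with a common denominator polynomial in the number of items and the magnitudes of the given integers. If all weights are 1, both hypotheses are $N$-ordered and $\theta_{1M}$ is uniform.

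**Proof:** See Appendix.

Together these results give the first main theorem.

**Theorem 3.3:** Restrict OR1O to two hypotheses, each of prior probability $1/2$.

(A) The problem is strongly NP-complete. It remains so when both hypotheses are $N$-ordered and one has a uniform phenomena distribution.

(B) Unless P=NP, no algorithm achieves factor $1+\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$, even under the additional restrictions in (A).

(C) Under the Exponential Time Hypothesis, the two-hypothesis problem has no algorithm with running time $2^{o(|S|)}L^{O(1)}$.

**Proof:** Membership in NP is clear. Part (A) follows from Corollary 3.1 and Theorem 3.2.

For (B), let $Q$ be the polynomially bounded common denominator in these instances. Every value of $rsk$ lies in $[0,1]$ and is a multiple of $1/(2Q^2)$. Taking $\varepsilon=1/(4Q^2)$ therefore yields an optimal ordering.

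For (C), apply Theorem 3.2 directly to the weighted instances of Theorem 3.1, so that $|S|=2n+|E|$. The Exponential Time Hypothesis excludes time $2^{o(n+|E|)}$ for Vertex Cover [9]. □

**Discussion:**

1. The number of hypotheses is optimal by Observation 2.2. The bound in (C) is matched by the $2^{|S|}L^{O(1)}$ dynamic program over subsets [6].

2. The hypotheses constructed in [7] are each supported on three transactions. This feature cannot be retained: with boundedly many hypotheses of bounded support, only boundedly many transactions affect risk.

3. The empty sample is inessential. One may use a single occurrence of any $x$ and take $g(\theta_h)$ proportional to $1/\theta_{hN}(x)$. This only rescales $W$.

4. Theorem 5.2 of [7] solves anomaly detection for priors invariant under permutations of $S$. Part (A) shows that anomaly detection without this symmetry is intractable already for two hypotheses.

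5. The connection with [2,17] is as follows. Given intervals $[l_i,r_i]$ with distinct integer endpoints and a large number $Z$, the rank one matrix $Z^{l_i-r_j}$ charges at least $Z$ for placing $i$ before $j$ in violation of the interval order, and at most $1/Z$ otherwise. A second rank one matrix carries the scheduling objective.

## 4. Minimizing Risk Approximately Under Bounded Rank

Entries of $W$ may differ by exponential factors, and the minimum risk may be tiny compared with the entries that an optimal ordering avoids. We therefore measure error against the risk of a current ordering, and improve that ordering repeatedly. Throughout this section, $W_1,\ldots,W_z$ are nonnegative $s\times s$ matrices, each of rank at most $r$, and $0<\varepsilon\le1$. No nonnegative factorization is assumed.

### 4.1 Orderings of Small Width

**Definition 4.1:** Fix a reference ordering $\Pi$ and name the transactions $1,\ldots,s$ in that order. In another ordering $\Sigma$, a **$t$-run** is a maximal block of consecutive entries all belonging to $\{1,\ldots,t\}$. The **width** of $\Sigma$ relative to $\Pi$ is the maximum over $t$ of the number of $t$-runs.

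This is essentially the number of slots in the insertion encoding of Albert, Linton and Ruškuc [1]. The next theorem shows that width independent of $s$ suffices to reproduce the risk of any ordering, up to a small fraction of the reference risk.

**Theorem 4.1:** There is an integer $\kappa=z(2^r/\varepsilon)^{O(r^2)}$ with the following property. For all orderings $\Pi$ and $\Sigma$, some ordering $\Sigma'$ of width at most $\kappa$ relative to $\Pi$ satisfies

$$rsk(\Sigma';W_h)\le rsk(\Sigma;W_h)+\varepsilon\,rsk(\Pi;W_h),\qquad h=1,\ldots,z.$$

For $r=1$ one may take $\kappa=O(z\varepsilon^{-1}\log(2/\varepsilon))$.

**Proof:** See Appendix.

Orderings of small width can be searched by dynamic programming, with the state space trimmed in the manner originating with Ibarra and Kim [8].

**Theorem 4.2:** Let the $W_h$ be integral. Given $\Pi$, $\kappa$ and $\varepsilon$, one can compute in time $(L/\varepsilon)^{O(zr\kappa)}$ a list of orderings with the following property. For every $\Sigma'$ of width at most $\kappa$ relative to $\Pi$, some listed $\Sigma''$ satisfies $rsk(\Sigma'';W_h)\le(1+\varepsilon)\,rsk(\Sigma';W_h)$ for all $h$.

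**Proof:** See Appendix.

### 4.2 The Approximation Scheme

**Theorem 4.3:** Let the $W_h$ be rational and let $c_1,\ldots,c_z$ be nonnegative rationals. Let $F(\Pi)$ be either the sum or the maximum of the numbers $c_h+rsk(\Pi;W_h)$. Then $F$ can be minimized within a factor $1+\varepsilon$ in deterministic time $(L/\varepsilon)^{d}$, where $d=z^2(2^r/\varepsilon)^{O(r^2)}$. For $r=1$ one may take $d=O(z^2\varepsilon^{-1}\log(2/\varepsilon))$.

**Proof:** Clear denominators, so that $F$ is integer valued, and let $F^*$ be its minimum. Put $\varepsilon'=\varepsilon/8$, and take $\kappa$ from Theorem 4.1 for accuracy $\varepsilon'$. Start with any $\Pi_0$. Given $\Pi_k$, compute the list of Theorem 4.2 with accuracy $\varepsilon'$, and let $\Pi_{k+1}$ minimize $F$ on that list. Applying Theorem 4.1 to an optimal $\Sigma$ gives

$$F(\Pi_{k+1})\le(1+\varepsilon')\bigl(F^*+\varepsilon'F(\Pi_k)\bigr)\le(1+\varepsilon')F^*+2\varepsilon'F(\Pi_k).$$

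Since $\varepsilon'\le1/8$, it follows that

$$F(\Pi_k)\le\frac{1+\varepsilon'}{1-2\varepsilon'}F^*+4^{-k}F(\Pi_0)\le(1+\varepsilon/2)F^*+4^{-k}F(\Pi_0).$$

After a number of rounds polynomial in $L$ and $\log(1/\varepsilon)$, the last term is at most $\varepsilon/2$. If $F^*\ge1$, then $F(\Pi_k)\le(1+\varepsilon)F^*$. If $F^*=0$, integrality gives $F(\Pi_k)=0$. □

The second main theorem is an immediate consequence.

**Theorem 4.4:**

(A) For fixed $r$ and $\varepsilon$, given a rational risk matrix of rank at most $r$, an ordering within a factor $1+\varepsilon$ of minimum risk can be found in polynomial time. The prior may be discrete or continuous.

(B) For OR1O with $z$ hypotheses, such an ordering can be found in time $(L/\varepsilon)^{O(z^2\varepsilon^{-1}\log(2/\varepsilon))}$.

(C) The factor and running time in (B) also hold for minimizing the worst-case risk $\max_h\sum_{x<_\Pi y}\theta_{hM}(x)\theta_{hN}(y)$.

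**Proof:** For (A), apply Theorem 4.3 to the single matrix $W$. For (B) and (C), use one rank one matrix per hypothesis, with the sum and the maximum respectively. □

**Discussion:**

1. The computation takes place during training. The resulting detector evaluates a transaction by looking up its position.

2. Suppose job $j$ has processing time $p_h(j)$ and weight $w_h(j)$ in scenario $h$. The total weighted completion time on one machine is $\sum_jp_h(j)w_h(j)+rsk(\Pi;W_h)$, where $W_h(i,j)=p_h(i)w_h(j)$. For any fixed number of scenarios, Theorem 4.3 gives approximation schemes for both its expectation and its maximum. By Theorem 3.3, minimizing the expectation is strongly NP-hard for two scenarios.

## 5. Conclusions

The complexity of Class 1 detection is now classified for every fixed number of hypotheses, and for every fixed rank. At one, sorting is optimal. From two onward, the problem is strongly NP-hard and has a polynomial time approximation scheme, but has no fully polynomial scheme unless P=NP.

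The exponents in Section 4 are large, and we make no claim of practical efficiency. We leave open whether the dependence on $\varepsilon$ can be removed from the exponent of $L$.

## Appendix

**Theorem 3.1:** SFS is strongly NP-complete, by a reduction from Vertex Cover with $2n+|E|$ items and polynomially bounded numbers.

**Proof:** Membership in NP is clear. Take a graph on $\{1,\ldots,n\}$ and ask whether it has a vertex cover of size at most $J$, where $0\le J\le n$. This problem is NP-complete [10]. The positive integer $H$ is chosen below.

For each vertex $v$, create two **vertex items**, named by the integers $6v-1$ and $6v+1$. Vertex item $k$ has weight $H$ and triple

$$\bigl(k,\ 3Hk^2,\ H(k^3-4k)-k\bigr).$$

For each edge $e=\{u,v\}$ with $u<v$, put $m=3(u+v)$ and expand

$$q_e(k)=(k-6u)(k-m)(k-6v)=k^3-3mk^2+\sigma k-\sigma'.$$

The **edge item** $e$ has weight 1 and triple $(m,\ H(\sigma+4),\ H\sigma')$.

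For vertex items $k,l$ and an edge item $e$, substitution gives

$$D(k,l)=H\bigl[(k-l)^3-4(k-l)\bigr]+(l-k),\qquad D(k,e)=Hq_e(k)-k.$$

For two edge items, $D$ is $H$ times an integer independent of $H$. Hence $\Phi=H^3\Phi_3+H^2\Phi_2+H\Phi_1$, where

$$\Phi_3=\sum_{k<_\Pi l}\bigl[(k-l)^3-4(k-l)\bigr],$$

$$\Phi_2=\sum_{k<_\Pi l}(l-k)+\sum_{e\in E}\Bigl(2Q_e-\sum_kq_e(k)\Bigr),\qquad Q_e=\sum_{k<_\Pi e}q_e(k).$$

Here $k$ and $l$ range over vertex items.

In each of $\Phi_1,\Phi_2,\Phi_3$, a pair of items contributes an integer whose absolute value is $O(n^3)$ and depends on neither $H$ nor $\Pi$. Let $B$ be the sum of all these absolute values, and set $H=2B+1$. Then $|\Phi_i|\le B$, and all numbers are polynomially bounded.

*The leading term.* The contribution of a pair to $\Phi_3$ is zero when $|k-l|=2$. In all other cases $|k-l|\ge4$, and increasing order is strictly cheaper. Thus $\Phi_3$ attains its minimum $\varphi_3$ exactly on the **regular** orderings, those in which both items of each vertex $v$ precede both items of $v+1$.

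For regular $\Pi$, let $C$ be the set of vertices $v$ with $6v-1<_\Pi6v+1$. The first sum in $\Phi_2$ is then a constant plus $4|C|$.

*The edge terms.* Fix $e=\{u,v\}$ and write $q=q_e$. Let $P_w$ be the sum of $q$ over the items of vertices $1,\ldots,w$, with $P_0=0$. In a regular ordering, $Q_e$ takes one of the values

$$P_w,\qquad P_{w-1}+q(6w-1)\quad(w\in C),\qquad P_{w-1}+q(6w+1)\quad(w\notin C).$$

Put $\mu_e=P_{u-1}+q(6u-1)$. We claim that the second expression equals $\mu_e$ for $w\in\{u,v\}$, and that every other listed value is at least $\mu_e+2$.

No vertex item is divisible by 3. Hence $q(k)$ is a product of three distinct nonzero integers, and $|q(k)|\ge2$. The roots $6u,m,6v$ divide the line into four intervals, on which the signs of $q$ are $-,+,-,+$.

The reflection $k\mapsto2m-k$ permutes the vertex items between $6u$ and $6v$ and negates $q$. Their $q$-values therefore sum to zero. Consequently, the partial sums in increasing order attain their minimum $\mu_e$ just after $6u-1$ and just after $6v-1$, and are at least $\mu_e+2$ elsewhere. This proves the claim for the first two expressions.

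The third expression also equals $P_w-q(6w-1)$. It exceeds $P_{w-1}$ if $q(6w+1)>0$, and exceeds $P_w$ if $q(6w-1)<0$. The remaining case is $q(6w-1)>0>q(6w+1)$, which forces $6w=m$. Then $u<w<v$ and $P_{w-1}\ge\mu_e+q(6u+1)$. With $d=3(v-u)\ge3$, the value is at least

$$\mu_e+q(6u+1)+q(m+1)=\mu_e+(d-1)(2d-1)+(1-d^2)=\mu_e+(d-1)(d-2)\ge\mu_e+2.$$

The claim follows.

Hence there is a constant $\varphi_2$, computable in polynomial time, such that every regular ordering satisfies

$$\Phi_2\ge\varphi_2+4\bigl(|C|+\text{number of edges not covered by }C\bigr).\tag{A.1}$$

Moreover, every vertex cover $C$ yields a regular ordering with $\Phi_2=\varphi_2+4|C|$: place each edge item between the two items of one of its endpoints in $C$. Taking all vertices shows that $\varphi_2+4n\le B$.

*The bound.* Set $K=H^3\varphi_3+H^2(\varphi_2+4J)+HB$. A cover of size at most $J$ gives an ordering with $\Phi\le K$.

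Conversely, suppose $\Phi(\Pi)\le K$. If $\Pi$ were not regular, then

$$\Phi-K\ge H^3-2BH^2-2BH=H>0.$$

So $\Pi$ is regular. If $\Phi_2>\varphi_2+4J$, then $\Phi-K\ge H^2-2BH>0$. So $\Phi_2\le\varphi_2+4J$. By (A.1), adding to $C$ one endpoint of each uncovered edge gives a cover of size at most $J$. □

**Theorem 3.2:** Every instance of SFS is realized by two equally likely hypotheses with $rsk=R_0+R_1\Phi$ and a polynomially bounded common denominator. For unit weights, both are $N$-ordered and $\theta_{1M}$ is uniform.

**Proof:** Replace every $\beta_i$ by $\beta_i-A\alpha_i$, where $A=1+\max_{i,j}|\beta_i-\beta_j|$. This leaves $D$ unchanged and ensures that

$$\alpha_i>\alpha_j\ \Longrightarrow\ \beta_i<\beta_j.\tag{A.2}$$

Let $P=\sum_ip_i$ and $\pi_i=p_i/P$, and let a bar denote the mean under $\pi$. Define

$$a_i=\alpha_i-\bar\alpha,\qquad b_i=\beta_i-\bar\beta,\qquad c_i=\tau_i-\bar\tau+\bar\beta a_i-\bar\alpha b_i.$$

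Each of $a,b,c$ has mean zero, and $D(i,j)=c_i-c_j+a_ib_j-a_jb_i$.

Let $\Delta$ be the least integer exceeding every $|a_i|+|b_i|+|c_i|$, and put $\delta=1/\Delta$. Set

$$\theta_{1M}(i)=\pi_i,\qquad\theta_{1N}(i)=\pi_i\bigl(1+\delta(a_i-b_i)-\delta^2c_i\bigr),$$

$$\theta_{2M}(i)=\pi_i(1+\delta a_i),\qquad\theta_{2N}(i)=\pi_i(1+\delta b_i).$$

These four vectors are positive and each sums to 1. They have common denominator $P^3\Delta^2$, which obeys the required bound.

With equal priors and the empty sample,

$$W(i,j)=\tfrac12\pi_i\pi_j\bigl[2+\delta(a_i+a_j)+\delta^2(a_ib_j-c_j)\bigr].$$

Thus $W(i,j)-W(j,i)=\frac12\delta^2\pi_i\pi_jD(i,j)$, and

$$rsk(\Pi;W)=\frac12\sum_{i\ne j}W(i,j)+\frac{\delta^2}{4P^2}\,\Phi(\Pi).$$

Now suppose all weights are 1. Then $\theta_{1M}$ is uniform, which makes $\theta_1$ $N$-ordered. If $\theta_{2N}(i)<\theta_{2N}(j)$, then $\beta_i<\beta_j$, and (A.2) gives $\alpha_i\ge\alpha_j$. Hence $\theta_{2M}(i)/\theta_{2N}(i)>\theta_{2M}(j)/\theta_{2N}(j)$. So $\theta_2$ is $N$-ordered as well. □

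The proof of Theorem 4.1 requires a definition and a lemma. Transactions are named $1,\ldots,s$ in the order $\Pi$. For $w\in\mathbf R^s$, put $\|w\|_t=\sum_{i\le t}|w(i)|$, with $\|w\|_0=0$.

**Definition A.1:** Fix $0<\gamma<1$. A **profile** is a pair $(w,e)$, with $w\in\mathbf R^s$ and $1\le e\le s$, such that $\gamma<\|w\|_e\le2^r$. Let $f(w)$ be the least $t$ with $\|w\|_t>\gamma$. The **window** of the profile is $\{f(w),\ldots,e\}$.

**Lemma A.1:** Let $W\ge0$ have rank at most $r$, and put $C_j=\sum_{i<j}W(i,j)$. There is a finite family of profiles such that:

(a) Every $t$ lies in at most $\Lambda$ windows, where $\Lambda=(2^r/\gamma)^{O(r^2)}$. For $r=1$ one may take $\Lambda=2+\log_2(1/\gamma)$.

(b) For every $j$ with $C_j>0$, there are at most $r$ profiles $(w_\ell,e_\ell)$ in the family, all with $e_\ell\ge j-1$, such that every $X\subseteq\{1,\ldots,j-1\}$ satisfies

$$\sum_{i\in X}W(i,j)\le C_j\Bigl(\gamma+\sum_\ell\sum_{i\in X}|w_\ell(i)|\Bigr).$$

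**Proof:**

*Case 1: $r=1$.* Write $W(i,j)=a(i)b(j)$ with $a,b\ge0$. For each integer $k$ such that $2^k\le\|a\|_t<2^{k+1}$ for some $t$, include the profile $(a/2^k,e_k)$, where $e_k$ is the last such $t$.

If $t$ lies in its window, then $\gamma2^k<\|a\|_t<2^{k+1}$. This permits at most $2+\log_2(1/\gamma)$ values of $k$, proving (a). For (b), choose $k$ with $2^k\le\|a\|_{j-1}<2^{k+1}$. Then $e_k\ge j-1$ and $W(i,j)/C_j=a(i)/\|a\|_{j-1}\le a(i)/2^k$.

*Case 2: general $r$.* Put

$$\xi=\gamma/2^{r+1},\qquad\eta=\gamma\xi^r/(2r).$$

We build families $\mathcal F_1,\mathcal F_2,\ldots$, initially empty, and take all their members. Process the columns $j$ with $C_j>0$ in *decreasing* order of $j$. For column $j$, set $u_1=W(\cdot,j)/C_j$ and perform these steps for $\ell=1,2,\ldots$.

1. If $\|u_\ell\|_{j-1}\le\gamma$, finish this column. Otherwise put $t_\ell=f(u_\ell)$, so that $t_\ell\le j-1$.

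2. If no $(w,e)\in\mathcal F_\ell$ satisfies $\|u_\ell-w\|_{t_\ell}\le\eta$, add $(u_\ell,j-1)$ to $\mathcal F_\ell$.

3. Choose $(w_\ell,e_\ell)\in\mathcal F_\ell$ with $\|u_\ell-w_\ell\|_{t_\ell}\le\eta$, and set $u_{\ell+1}=u_\ell-w_\ell$.

All vectors produced lie in the column space of $W$. Because of the processing order, every member present while column $j$ is treated has $e\ge j-1$. Induction over the steps performed, using $\|u_1\|_{j-1}=1$ and the triangle inequality, therefore gives

$$\|u_\ell\|_{j-1}\le2^{\ell-1},\qquad\|w\|_e\le2^{\ell-1}\ \text{ for }(w,e)\in\mathcal F_\ell.$$

We show that a column needs at most $r$ subtractions. Otherwise $u_1,\ldots,u_{r+1}$ all fail the stopping test. For $\ell\le r$ we have $\|u_{\ell+1}\|_{t_\ell}\le\eta<\gamma$, so $t_1<\cdots<t_{r+1}$. It follows that

$$\|u_k\|_{t_\ell}\le\|u_k\|_{t_{k-1}}\le\eta\qquad\text{for }k>\ell.$$

There is a nontrivial relation $\sum_{k=1}^{r+1}c_ku_k=0$. Choose $\ell$ maximizing $|c_\ell|\xi^\ell$. Then $|c_k/c_\ell|\le\xi$ for $k<\ell$, and $|c_k/c_\ell|\le\xi^{-r}$ for $k>\ell$. Solving the relation for $u_\ell$ yields

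$$\gamma<\|u_\ell\|_{t_\ell}\le\xi\sum_{k<\ell}2^{k-1}+r\xi^{-r}\eta\le\gamma/2+\gamma/2,$$

a contradiction.

Hence only $\mathcal F_1,\ldots,\mathcal F_r$ are used, and their members are profiles. When column $j$ is finished, $\|W(\cdot,j)/C_j-\sum_\ell w_\ell\|_{j-1}\le\gamma$. This proves (b).

For (a), suppose the windows of two members $(w,e)$ and $(w',e')$ of $\mathcal F_\ell$ contain $t$, and the second was added later. Step 2 gives

$$\|w'-w\|_t\ge\|w'-w\|_{f(w')}>\eta.$$

Also $\|w\|_t$ and $\|w'\|_t$ are at most $2^{r-1}$. Restricted to the first $t$ coordinates, the members whose windows contain $t$ are thus more than $\eta$ apart, and lie in a ball of radius $2^{r-1}$ in a normed space of dimension at most $r$. Comparing the volumes of disjoint balls of radius $\eta/2$ bounds their number by $(1+2^r/\eta)^r$. We may take $\Lambda=r(1+2^r/\eta)^r$. □

**Theorem 4.1:** For all $\Pi$ and $\Sigma$, some $\Sigma'$ of width at most $\kappa$ relative to $\Pi$ satisfies $rsk(\Sigma';W_h)\le rsk(\Sigma;W_h)+\varepsilon\,rsk(\Pi;W_h)$ for all $h$, with $\kappa$ as stated in Section 4.1.

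**Proof:** Put $\gamma=\varepsilon/(2r+1)$ and apply Lemma A.1 to each $W_h$. For each resulting profile $(w,e)$, with window $I$, define for every transaction $y$

$$mass(y)=\sum_{i\in I,\ i\le_\Sigma y}|w(i)|,\qquad level(y)=\lfloor mass(y)/\gamma\rfloor.$$

Levels are nondecreasing along $\Sigma$ and are at most $2^r/\gamma$. For each integer $c$ with $1\le c\le2^r/\gamma$, the profile defines a **barrier** $(Y,Z)$, where

$$Y=\{j\le e+1:\ level(j)<c\},\qquad Z=\{i\in I:\ level(i)\ge c\}.$$

Call an ordering **admissible** if:

(i) It agrees with $\Pi$ and $\Sigma$ on every pair on which they agree with each other.

(ii) For every barrier $(Y,Z)$, it places all of $Y$ before all of $Z$.

The ordering $\Sigma$ is admissible. Let $\Sigma'$ be an admissible ordering that disagrees with $\Pi$ on as few pairs as possible.

*Width.* A **descent** of $\Sigma'$ is a pair $(j,i)$ with $j>i$ and $j$ immediately before $i$. Every descent has $j\in Y$ and $i\in Z$ for some barrier. Otherwise, exchanging these two entries would preserve admissibility and remove a disagreement with $\Pi$. A barrier accounts for at most one descent, because $j$ must be the last member of $Y$ in $\Sigma'$, and $i$ the first member of $Z$.

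Fix $t$. Every $t$-run that does not begin $\Sigma'$ is entered by a descent $(j,i)$ with $i\le t<j$. The profile $(w,e)$ of a barrier accounting for this descent satisfies

$$f(w)\le i\le t\le j-1\le e.$$

So $t$ lies in its window. There are at most $z\Lambda$ such profiles, each with at most $2^r/\gamma$ barriers. The width is therefore at most $\kappa=1+\lfloor z\Lambda2^r/\gamma\rfloor$, which has the stated size.

*Risk.* Fix $h$, and let $C_j$ refer to $W_h$. Let $X_j$ consist of the transactions that precede $j$ in $\Sigma'$ but follow $j$ in $\Sigma$. By (i), $X_j\subseteq\{1,\ldots,j-1\}$. We claim that

$$\sum_{i\in X_j}W_h(i,j)\le\varepsilon C_j.\tag{A.3}$$

This is clear if $C_j=0$. Otherwise, consider a profile $(w,e)$ supplied for $j$ by Lemma A.1(b), with window $I$. Since $e\ge j-1$, every member of $X_j-I$ is smaller than $f(w)$. The sum of $|w(i)|$ over these members is at most $\|w\|_{f(w)-1}\le\gamma$.

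Each $i\in X_j\cap I$ follows $j$ in $\Sigma$, so $level(i)\ge level(j)$. If the inequality were strict, the barrier with $c=level(i)$ would force $j$ before $i$ in $\Sigma'$. Hence the levels are equal. If $X_j\cap I$ is nonempty and $i^*$ is its last member in $\Sigma$, then

$$\sum_{i\in X_j\cap I}|w(i)|\le mass(i^*)-mass(j)<\gamma.$$

Thus $\sum_{i\in X_j}|w(i)|\le2\gamma$ for each of the at most $r$ profiles. Lemma A.1(b) now gives (A.3), since $(2r+1)\gamma=\varepsilon$.

Finally, nonnegativity of $W_h$ implies

$$rsk(\Sigma';W_h)-rsk(\Sigma;W_h)\le\sum_j\sum_{i\in X_j}W_h(i,j)\le\varepsilon\sum_jC_j=\varepsilon\,rsk(\Pi;W_h).\qquad\square$$

**Theorem 4.2:** For integral $W_h$, one can compute in time $(L/\varepsilon)^{O(zr\kappa)}$ a list that matches every ordering of width at most $\kappa$ within a factor $1+\varepsilon$, simultaneously for all $h$.

**Proof:** We may assume that $1/\varepsilon$ is an integer. A **$t$-configuration** is an ordering of $\{1,\ldots,t\}$ divided into at most $\kappa$ nonempty consecutive blocks. Its **statistics** are, for each $h$:

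1. The cost of its ordering under $W_h$.

2. For each block $X$ and each $y\in S$, the numbers $W_h(X,y)=\sum_{x\in X}W_h(x,y)$ and $W_h(y,X)=\sum_{x\in X}W_h(y,x)$.

A **move** inserts $t+1$ as a new block, either between two blocks or at an end. It may then join the new block to its left neighbor, its right neighbor, or both. The move is allowed if at most $\kappa$ blocks remain. It increases the cost under $W_h$ by

$$\sum_{X\text{ to the left}}W_h(X,t+1)+\sum_{X\text{ to the right}}W_h(t+1,X).$$

Every new statistic is therefore a sum of old statistics and nonnegative matrix entries. The formula, and whether the move is allowed, depend only on $t$, the move, and the number of blocks.

Put $\rho=1+\varepsilon/(2s)$. Let $T\ge0$ be the least integer for which $\rho^T$ is at least the sum of all entries of all the matrices. Then $T$ is polynomial in $L/\varepsilon$.

Call two $t$-configurations **equivalent** if they have equally many blocks and corresponding statistics compare in the same way with each of $1,\rho,\ldots,\rho^T$. Statistics are integers in $[0,\rho^T]$. So corresponding statistics of equivalent configurations are either both zero or within a factor $\rho$.

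The algorithm starts with the empty configuration. At each stage it applies every allowed move to every retained configuration, and retains one result from each equivalence class that occurs. It outputs the orderings retained at stage $s$.

*Correctness.* Let $\Sigma'$ have width at most $\kappa$. Its $t$-runs form a $t$-configuration $G_t$, and $G_{t+1}$ arises from $G_t$ by an allowed move.

By induction, some retained $t$-configuration has as many blocks as $G_t$, and has every statistic at most $\rho^t$ times the corresponding statistic of $G_t$. Indeed, making the same move in both configurations preserves these inequalities. Passing to the retained representative then loses at most one further factor $\rho$. At stage $s$ the factor is $\rho^s\le\exp(\varepsilon/2)\le1+\varepsilon$.

*Running time.* We use the standard fact that $n$ affine functions on a space of dimension at most $r$ have at most $(2n+1)^r$ sign patterns. To see this, note that a new nonconstant function splits only cells meeting its zero hyperplane, each into at most three parts. The maximum number $\nu(n,r)$ of patterns thus obeys $\nu(n,r)\le\nu(n-1,r)+2\nu(n-1,r-1)$, and the bound follows by induction.

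For a block $X$, the vector $(W_h(X,y))_{y\in S}$ lies in the row space of $W_h$. Its comparisons with the thresholds are the signs of $s(T+1)$ affine functions on that space. They have at most $(2s(T+1)+1)^r$ outcomes. The same holds for $(W_h(y,X))_{y\in S}$, using the column space. Hence the number of classes occurring at any stage is at most

$$\kappa\,(2T+3)^z\,\bigl(2s(T+1)+1\bigr)^{2zr\kappa}=(L/\varepsilon)^{O(zr\kappa)}.$$

Each configuration admits at most $4(\kappa+1)$ moves, and its statistics and class can be computed in time polynomial in $L/\varepsilon$. The time bound follows. □
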